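# The sharp threshold for variable selection in Gaussian partially linear models with an arbitrary nonparametric component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent variable selection in partially linear models is usually proved for a smooth nonparametric component and for $s\ln p=o(n)$, where $s$ of the $p$ covariates are active. We determine when it is possible, with exact constants, for an arbitrary class of nonparametric components and in a range that includes $s\ln p\asymp n$. The covariates are Gaussian with known covariance and independent of the index variable, and the errors are Gaussian with known variance. We assume $s=o(p)$, a bounded minimal signal-to-noise ratio, and mild growth bounds on the coefficients and on $\ln n$. The threshold involves two functionals of the class, its least Fisher information and its capacity. Our condition is sufficient for every covariance matrix with a given smallest eigenvalue. Under compound symmetry it is also necessary, up to an arbitrarily small relative slack. For compact classes, some Bayesian posterior is strongly selection consistent above the threshold. We also exhibit two classes with asymptotically equal minimax estimation risks at every noise level, such that selection is possible for one and impossible for the other. The procedures are not computationally efficient.

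*Keywords:* Arbitrarily varying channel; Bayesian variable selection; Selection consistency; Semiparametric modeling

## 1. Introduction

A partially linear model (PLM) combines interpretable linear effects with an unspecified trend. The observations satisfy
$$Y_i=f(U_i)+\mathbf X_i^\top\boldsymbol\beta+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),\quad i\in\{1,\dots,n\},\tag{1}$$
where $\boldsymbol\beta\in\mathbb R^p$ is sparse. We ask exactly how much harder it is to find the support of $\boldsymbol\beta$ because $f$ is unknown.

For fixed $p$, the trend is classically removed by partial residuals [20] or by differencing [27]. Estimation rates in high dimensions were obtained in [11, 28], and a general Bayesian theory in [14]. For a scalar coefficient, recent work describes how the error of a black-box estimate of $f$ affects the attainable rate [10, 12].

Our starting point is the paper of Wang, Cai and Li [24]. They were concerned that the error in estimating $f$ contaminates the selection step, especially with highly correlated predictors. They built differencing into a prior and established strong selection consistency when $\mathbf X$ is independent of $U$, $f$ has Hölder exponent above $1/2$, and $s\ln p=o(n)$. These conditions are sufficient only. They do not say how large the effect of $f$ must be, or whether the error in estimating $f$ is the right measure of it.

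Much more is known when $f=0$. The order of the required sample size is studied in [9, 18, 23]. The boundary $\sqrt{2\ln p}+\sqrt{2\ln s}$ for exact recovery in the sequence model appears in [5]. A second obstruction, which compares $s\ln(p/s)$ with the capacity of a Gaussian channel, appears in [19, 21, 26].

In this paper we find the form that both obstructions take for an arbitrary class of trends, and we prove that there is no third one. No smoothness, convexity, boundedness or entropy condition is placed on the class. The first obstruction is an exact function of the minimax risk for estimating $f$. The second can be the binding one when $s\ln p\asymp n$, and it is not a function of that risk.

The second functional is a finite-sample version of the random-coding capacity of an arbitrarily varying channel [2, 13], with the trend as the jammer. The classical coding theorems use a product structure or a power constraint to make the information concentrate. An arbitrary class has neither, and this is the main difficulty. We use the blowing-up idea of [1], together with validation by added noise as in Monte Carlo risk estimation [29], to turn a bound on the mean risk into an exponentially reliable estimate of the direction of the noise. Applying this estimate along a Brownian bridge gives an exact $\chi^2$ test that attains the capacity. Our last step is a distilled conditional randomization test [6, 17]. The power of such tests was related to the error of a first-step fit in [16, 25].

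Section 2 gives the procedure and the theorems, and Section 3 works out examples. Proofs are in Section 4, and Section 5 discusses the limitations.

## 2. Selection with an arbitrary nonparametric component

### 2.1. Model and notation

We condition on $U_1,\dots,U_n$ and write (1) as
$$\mathbf Y=\boldsymbol\alpha+\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\alpha=(f(U_1),\dots,f(U_n))^\top\in\mathcal F,$$
where $\mathcal F$ is any given nonempty subset of $\mathbb R^n$. The true model is $\mathcal A=\{j:\beta_j\ne0\}$. For $s\ge1$, $b>0$ and $B\ge\max(2,sb^2/\sigma^2)$, let
$$\Theta=\{\boldsymbol\beta:\ |\mathcal A|\le s,\ \ |\beta_j|\ge b\text{ for }j\in\mathcal A,\ \ \|\boldsymbol\beta\|^2\le B\sigma^2\}.$$
All of these may depend on $n$, and limits are taken as $n\to\infty$. A possibly randomized selector $\widehat{\mathcal M}$ is *consistent* if $\sup_{\Theta\times\mathcal F}\Pr(\widehat{\mathcal M}\ne\mathcal A)\to0$.

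Throughout, $\mathbf Z$ is a standard normal vector in $\mathbb R^n$, independent of everything else, and $\Phi$ is the standard normal distribution function. We put $z_x=\sqrt{2\ln x}$ and $L=\ln(p/s)$.

Let $\nu$ be a finitely supported probability on $\mathcal F$ and let $\boldsymbol\alpha\sim\nu$. Denote by $h_\nu(t)$ the differential entropy of $\boldsymbol\alpha+\sqrt t\,\mathbf Z$. The trace of its Fisher information matrix is
$$J_\nu(t)=\mathrm E\big\|\mathrm E(\mathbf Z/\sqrt t\mid\boldsymbol\alpha+\sqrt t\,\mathbf Z)\big\|^2\le n/t .$$
The function $J_\nu$ is nonincreasing, and $h_\nu'=J_\nu/2$ by de Bruijn's identity [7, 22]. Hence $h_\nu$ is concave. Define the *least Fisher information* and the *capacity* of $\mathcal F$ by
$$J(t)=\inf_\nu J_\nu(t),\qquad \mathcal C(t,P)=\inf_\nu\{h_\nu(t+P)-h_\nu(t)\}.$$
They satisfy
$$\frac12\int_t^{t+P}J(u)\,du\le\mathcal C(t,P)\le\min\Big\{\frac{PJ(t)}2,\ \frac n2\ln\Big(1+\frac Pt\Big)\Big\}.\tag{2}$$

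Let $R(t)$ be the minimax squared-error risk for estimating $\boldsymbol\alpha\in\mathcal F$ from $\boldsymbol\alpha+\sqrt t\,\mathbf Z$. Brown's identity [4] and the minimax theorem (Lemma 1 below) give $J(t)=\{nt-R(t)\}/t^2$.

With $\lambda$ the smallest eigenvalue of the covariance matrix of the covariates, the threshold is expressed through the nonincreasing function
$$\Gamma(t)=\min\left\{\frac{\lambda b^2J(t)}{(z_p+z_s)^2},\ \frac{\mathcal C(t,\lambda sb^2)}{s\ln(p/s)}\right\}.\tag{3}$$

### 2.2. Estimation procedure

In Sections 2.2 and 2.3 we rescale so that $\sigma=1$. Fix a slack $\delta\in(0,1)$ and a constant $P_0\ge\lambda sb^2$. Put $\delta_0=\delta/4$ and $T=2+P_0$.

The object we estimate is the direction of the noise. For a Borel map $\varphi:\mathbb R^n\to\mathbb R^n$ and $\boldsymbol\mu\in\mathbb R^n$, define
$$I(\varphi,t,\boldsymbol\mu)=n/t-\mathrm E\|\varphi(\boldsymbol\mu+\sqrt t\,\mathbf Z)-\mathbf Z/\sqrt t\|^2 .$$
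Let $\mathbf u=\varphi/\|\varphi\|$, taken to be a fixed unit vector where $\varphi=0$. Given $\mathbf y\in\mathbb R^n$ and $\ell>0$, the routine $\mathrm{DIR}(\mathbf y;\varphi,t,\ell)$ works as follows.

1. For every $a>0$ with $a^2\le t$ and $a^2\in\{\delta_0+i/n:i=0,1,\dots\}$, draw $\lceil\ell\exp(36T\ell/\delta_0)\rceil$ independent copies of $\mathbf Z$. Let $M$ be the total number of draws, and put $\Lambda=2[\{\ell+\ln(M+1)\}/\delta_0]^{1/2}$.
2. Each draw gives the candidate $\mathbf u(\mathbf y+a\mathbf Z)$, with score $\mathbf Z^\top\mathbf u(\mathbf y+a\mathbf Z)/a-\Lambda$. Add one fixed unit vector as a candidate, with score $-\Lambda$.
3. Return the candidate $\widehat{\mathbf u}$ with the highest score, together with that score $\widehat r$.

Every call uses fresh random numbers.

### 2.3. Selection procedure

Put $c=\sqrt\lambda\,b$ and $m=\lceil P_0/\delta_0\rceil$. Let $C_0=C_0(\delta,P_0)$ be the constant in Lemma 2. Fix a constant $\eta>0$ so small that
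$$\eta\le\delta_0/2,\quad \eta^2+2\eta\sqrt{P_0}\le\delta_0,\quad(1-\sqrt\eta)^2(2+2\delta)>2+\delta,\quad C_0\sqrt{2\eta}\le\delta/20,\tag{4}$$
and set $k_0=\lfloor\eta/c^2\rfloor$.

The covariance matrix $\boldsymbol\Sigma$ is known. By auxiliary randomization we may therefore assume that we observe a decomposition $\mathbf X=\sqrt\lambda\,\mathbf G+\mathbf V$. Here $\mathbf G$ has independent standard normal entries, and $\mathbf V$ is independent of $\mathbf G$ with $\mathcal N(0,\boldsymbol\Sigma-\lambda\mathbf I)$ rows. Subscripts on $\mathbf G$ denote columns.

Let $\mathcal G$ be the grid of vectors with at most $s$ nonzero entries, each of the form $\pm(b+i_j\eta/\sqrt s)$, where the integers $i_j\ge0$ satisfy $\sum_ji_j\le s(1+\sqrt B/\eta)$.

**Working designs.** A working design $\widetilde{\mathbf X}$ is either $\mathbf X$ itself or the design *reduced at $(j,\kappa)$*, for $\kappa\in(0,1]$. To form the latter, let $\mathbf G_{j\kappa}=\sqrt\kappa\,\mathbf G_j+\sqrt{1-\kappa}\,\mathbf Z$ and subtract $\sqrt{\lambda\kappa}\,\mathbf G_{j\kappa}$ from the $j$th column of $\mathbf X$. Then
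$$\mathbf Y=\boldsymbol\alpha+\widetilde{\mathbf X}\boldsymbol\beta+\mathbf e,\qquad\mathbf e=\boldsymbol\epsilon+\theta\mathbf G_{j\kappa},\qquad\theta=\sqrt{\lambda\kappa}\,\beta_j.\tag{5}$$
The vector $\mathbf G_{j\kappa}$ is standard normal and independent of $(\widetilde{\mathbf X},\mathbf G_{-j},\boldsymbol\epsilon)$. For $\widetilde{\mathbf X}=\mathbf X$ we put $\mathbf e=\boldsymbol\epsilon$.

**The bridge test.** Let $\boldsymbol\beta'\in\mathcal G$, and let $K$ be a subset of its support of size $k\ge1$. For a reduced design we require $j\notin K$. Put
$$Q=\lambda\|\boldsymbol\beta'_K\|^2\ge kc^2,\qquad\Delta=kc^2/m\le\delta_0,\qquad t_i=1+\delta+(i-1)\Delta .$$
By Lemma 1 there are maps $\varphi_1,\dots,\varphi_m$, depending on $k$, such that
$$\sum_{i=1}^mI(\varphi_i,t_i,\boldsymbol\alpha)\ge\inf_\nu\sum_{i=1}^mJ_\nu(t_i)-1\qquad\text{for all }\boldsymbol\alpha\in\mathcal F.\tag{6}$$
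Using an independent Brownian bridge, construct a standard Brownian motion $(\mathbf W_u)_{0\le u\le Q}$ in $\mathbb R^n$ with $\mathbf W_Q=\sqrt\lambda\,\mathbf G_K\boldsymbol\beta'_K$. Let $\widehat{\mathbf u}_i$ be the direction returned by
$$\mathrm{DIR}(\mathbf Y-\widetilde{\mathbf X}\boldsymbol\beta'+\mathbf W_{i\Delta};\ \varphi_i,t_i,\ell_1),\qquad\ell_1=2s+\ln(4n).$$
The test statistic is
$$\chi(\boldsymbol\beta',K)=\sum_{i=1}^mT_i^2,\qquad T_i=(\mathbf W_{i\Delta}-\mathbf W_{(i-1)\Delta})^\top\widehat{\mathbf u}_i/\sqrt\Delta .$$

**Screening.** Retain $\boldsymbol\beta'\in\mathcal G$ if $\chi(\boldsymbol\beta',K)\ge(2+\delta)|K|L$ for every such $K$ with $|K|>k_0$.

**Final selection.** If $k_0=0$, screen with $\widetilde{\mathbf X}=\mathbf X$ and let $\widehat{\mathcal M}$ be the union of the retained supports.

If $k_0\ge1$, use Lemma 1 to choose $\varphi$ with $I(\varphi,1+\delta,\boldsymbol\alpha)\ge J(1+\delta)-1$ on $\mathcal F$, and put $\ell_2=4\eta c^{-2}\ln p$. For each $j$ and each $\kappa=2^{-i}$ with $0\le i\le\lceil\log_2(B/\delta_0)\rceil$, do the following.

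1. Screen with the design reduced at $(j,\kappa)$.
2. Run $\mathrm{DIR}(\mathbf Y-\widetilde{\mathbf X}\boldsymbol\beta';\varphi,1+\delta,\ell_2)$ for every retained $\boldsymbol\beta'$. Let $\widehat{\mathbf u}_{j\kappa}$ be the returned direction with the highest score, or a fixed unit vector if nothing is retained.
3. Put $j$ in $\widehat{\mathcal M}$ if $|\mathbf G_{j\kappa}^\top\widehat{\mathbf u}_{j\kappa}|>(1+\delta/6)z_p$.

### 2.4. Theoretical results

None of the following conditions involves $\mathcal F$.

**Condition A** (On the design and the errors). The rows of $\mathbf X$ are independent $\mathcal N(0,\boldsymbol\Sigma)$ vectors, $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\mathbf I_n)$, and $\mathbf X$, $\boldsymbol\epsilon$ and $(U_i)$ are independent. The matrix $\boldsymbol\Sigma$ has unit diagonal and smallest eigenvalue $\lambda>0$. Both $\boldsymbol\Sigma$ and $\sigma$ are known.

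**Condition B** (On the dimension and the signal). We have $s=o(p)$ and $\lambda sb^2\le P_0\sigma^2$, where $P_0$ is any constant.

**Condition C** (On the range of the coefficients). We have $\ln B=O(\ln p)$ and $\lambda b^2(s\ln B+\ln n)=o(\sigma^2L)$.

Under Condition B, Condition C holds if $\ln B=o(L)$ and $\ln n=o(sL)$. The eigenvalue $\lambda$ may tend to zero, and the largest eigenvalue is unrestricted.

The first lemma is a form of the classical minimax theorem.

**Lemma 1.** *Let $t_1,\dots,t_m>0$ and $x<\inf_\nu\sum_iJ_\nu(t_i)$. There are Borel maps $\varphi_i$ such that $\sum_iI(\varphi_i,t_i,\boldsymbol\alpha)\ge x$ for all $\boldsymbol\alpha\in\mathcal F$.*

**Lemma 2.** *Let $1\le t\le T$, $\ell\ge\ln(4n)$, $\boldsymbol\mu\in\mathbb R^n$ and $\mathbf e\sim\mathcal N(0,v\mathbf I_n)$ with $v\ge1$. Let $(\widehat{\mathbf u},\widehat r)=\mathrm{DIR}(\boldsymbol\mu+\mathbf e;\varphi,t,\ell)$.*

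*(i) With probability at least $1-e^{-\ell}$, $\ \mathbf e^\top\widehat{\mathbf u}/v\ge\widehat r$.*

*(ii) If $v\le t-\delta_0$, then with probability at least $1-3e^{-\ell}$, $\ \widehat r\ge I(\varphi,t,\boldsymbol\mu)_+^{1/2}-C_0\sqrt\ell$, where $C_0$ depends only on $\delta$ and $P_0$.*

**Lemma 3.** *Suppose that Conditions A–C hold, $\sigma=1$, and $\Gamma(1+\delta)\ge1+\delta$. Let the working design be $\mathbf X$, or be reduced at $(j,\kappa)$ with $j\in\mathcal A$ and $\theta^2\le\delta_0$. There is a nonrandom $\boldsymbol\beta^\circ\in\mathcal G$ with support $\mathcal A$ such that the entries of $\widetilde{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta^\circ)$ have variance at most $\eta^2$. With probability $1-o(1/s)$, uniformly in the parameters and the working design, $\boldsymbol\beta^\circ$ is retained and every retained vector has at most $k_0$ nonzero entries outside $\mathcal A$.*

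**Theorem 4** (Selection consistency above the threshold). *Suppose that Conditions A–C hold. Let $\mathcal F$ be arbitrary, and suppose that for some fixed $\delta\in(0,1)$ and all large $n$,*
$$\Gamma\{(1+\delta)\sigma^2\}\ge1+\delta .$$
*Then the selector of Section 2.3 is consistent.*

**Theorem 5** (Impossibility below the threshold). *Suppose that Conditions A and B hold with $\boldsymbol\Sigma=(1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top$ and $0\le\rho<1$, so that $\lambda=1-\rho$. Let $\mathcal F$ be arbitrary, and suppose that for some fixed $\delta\in(0,1)$ and all large $n$,*
$$\Gamma\{(1-\delta)\sigma^2\}\le1-\delta .$$
*Then*
$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal M}}\ \sup_{\Theta\times\mathcal F}\Pr(\widehat{\mathcal M}\ne\mathcal A)\ge\delta/16 .$$

**Remark 1.** Call $\mathcal F$ star-shaped if $x\mathcal F\subseteq\mathcal F$ for $0\le x\le1$. For such a class and $x\ge1$,
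$$\Gamma(t)/x\le\Gamma(xt)\le\Gamma(t).$$
To see this, rescale $\nu$ by $x^{-1/2}$ to get another prior $\nu'$ on $\mathcal F$. Then $J_\nu(xt)=J_{\nu'}(t)/x$, and by concavity
$$h_\nu(xt+P)-h_\nu(xt)=h_{\nu'}(t+P/x)-h_{\nu'}(t)\ge\mathcal C(t,P)/x.$$
The hypotheses on $\Gamma$ in Theorems 4 and 5 thus reduce to $\liminf\Gamma(\sigma^2)>1$ and $\limsup\Gamma(\sigma^2)<1$, respectively.

The same threshold governs the uniform version of the strong selection consistency studied in [24].

**Corollary 6** (Strong selection consistency). *Under the assumptions of Theorem 4, if $\mathcal F$ is compact, there are priors on $\Theta\times\mathcal F$ whose posterior probability of the true model tends to one in probability, uniformly over $\Theta\times\mathcal F$. Under the assumptions of Theorem 5, no sequence of priors has this property.*

## 3. Examples

In this section $\sigma=1$.

### 3.1. Components that can be estimated consistently

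**Corollary 7.** *Suppose that Conditions A–C hold and $R(t)=o(n)$ for every fixed $t$. Let*
$$n^*=\max\left\{\frac{(\sqrt{2\ln p}+\sqrt{2\ln s})^2}{\lambda b^2},\ \frac{2s\ln(p/s)}{\ln(1+\lambda sb^2)}\right\}.$$
*A consistent selector exists if $\liminf n/n^*>1$. Under compound symmetry, none exists if $\limsup n/n^*<1$.*

The corollary applies to a Hölder ball on $[0,1]$ with any exponent $\gamma\in(0,1]$ and any design points. Indeed, averaging over $\lceil\sqrt n\rceil$ equal intervals gives $R(t)=O(\sqrt n+n^{1-\gamma})$. So under Conditions A–C, neither an exponent above $1/2$ nor $s\ln p=o(n)$ is needed.

### 3.2. Components that cannot be estimated consistently

Let $\mathcal F$ be a subspace of dimension $d$, as in a model with many fixed effects. The information within the subspace can be made arbitrarily small on all of $[t,\infty)$, because the minimax risk on $\mathbb R^d$ is $dt$. Hence
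$$J(t)=\frac{n-d}{t},\qquad\mathcal C(t,P)=\frac{n-d}2\ln(1+P/t).\tag{7}$$
Exactly $d=R(1)$ observations are lost.

Let $\mathcal F=[-r,r]^n$, so that $f$ is bounded and otherwise arbitrary. Then $J$ and $\mathcal C$ are $n$ times their values for the interval $[-r,r]$. This is because $h_\nu(t+P)-h_\nu(t)$ is a mutual information with an input that has independent coordinates. It is therefore at least the sum of its coordinatewise versions, with equality for product priors. Letting $P\downarrow0$ gives the same statement for $J_\nu$.

Formula (7) might suggest that every class costs $R(1)$ observations. This is true of the first term in (3), but false for the threshold itself.

**Corollary 8.** *There are classes $\mathcal F_1,\mathcal F_2$ whose minimax risks satisfy $\sup_{t>0}|R_1(t)/R_2(t)-1|\to0$, and a common choice of $(p,s,b,B)$ satisfying Conditions A–C with $\boldsymbol\Sigma=\mathbf I$, such that a consistent selector exists for $\mathcal F_1$ but not for $\mathcal F_2$.*

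The reason is that the capacity requires a single prior to be unfavorable over a whole range of noise levels, whereas $R(t)$ allows a different prior at each level.

## 4. Technical proofs

We take $\sigma=1$ throughout, and use two standard facts about a Borel set $E\subseteq\mathbb R^n$.

**(G1)** The function $\mathbf x\mapsto\Phi^{-1}\{\Pr(\mathbf x+a\mathbf Z\in E)\}$ is $(1/a)$-Lipschitz, unless it is identically infinite. This follows from the Neyman–Pearson lemma.

**(G2)** If $\Pr(\mathbf Z\in E)\ge\Phi(x)$, then $\Pr\{\operatorname{dist}(\mathbf Z,E)\le r\}\ge\Phi(x+r)$ for $r\ge0$. This is the Gaussian isoperimetric inequality [3].

We also use $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$, and $\Phi(-x)\ge e^{-x^2}$ for $x\ge2$.

**Proof of Lemma 1.** Write $F(\varphi,\boldsymbol\alpha)=\sum_iI(\varphi_i,t_i,\boldsymbol\alpha)$, which is concave in $\varphi=(\varphi_1,\dots,\varphi_m)$. For a given $\nu$, conditional expectations maximize $\int F\,d\nu$, and the maximum is $\sum_iJ_\nu(t_i)$. These maximizers grow at most linearly, so $F$ is finite for them at every $\boldsymbol\alpha$.

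Let $\mathcal F_0\subseteq\mathcal F$ be finite. The vectors dominated coordinatewise by some $(F(\varphi,\boldsymbol\alpha))_{\boldsymbol\alpha\in\mathcal F_0}$ form a convex set. If this set omitted $(x,\dots,x)$, a separating hyperplane would give a probability $\nu$ on $\mathcal F_0$ with $\sum_iJ_\nu(t_i)\le x$, a contradiction. So the sets $\{\varphi:F(\varphi,\boldsymbol\alpha)\ge x\}$, $\boldsymbol\alpha\in\mathcal F$, have the finite intersection property.

Fix $\boldsymbol\alpha_0\in\mathcal F$ and work in the Hilbert space $\bigoplus_iL^2\{\mathcal N(\boldsymbol\alpha_0,t_i\mathbf I);\mathbb R^n\}$. These sets are convex. They are closed by Fatou's lemma, since the Gaussian laws involved have the same null sets. The set for $\boldsymbol\alpha_0$ is bounded, hence weakly compact. Therefore all the sets have a common point. $\square$

**Proof of Lemma 2.** Since $\ell\ge\ln(4n)$, we have $\Lambda\le C\sqrt\ell$ with $C=C(\delta,P_0)$.

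(i) For a draw $(a,\mathbf Z)$, put $\mathbf w=\mathbf e/v-\mathbf Z/a$. This vector is uncorrelated with $\mathbf e+a\mathbf Z$, so it is independent of the candidate $\mathbf u=\mathbf u(\boldsymbol\mu+\mathbf e+a\mathbf Z)$. Thus $\mathbf w^\top\mathbf u$ is centered normal with variance $1/v+1/a^2\le2/\delta_0$.

By a union bound, with probability at least $1-e^{-\ell}$,
$$|\mathbf w^\top\mathbf u|\le\Lambda\quad\text{for every draw},\tag{8}$$
and also $|\mathbf e^\top\mathbf u|/v\le\Lambda$ for the fixed candidate. On this event the score of every candidate $\mathbf u$ is at most $\mathbf e^\top\mathbf u/v$.

(ii) Write $I=I(\varphi,t,\boldsymbol\mu)\le n$. If $tI\le1$, the claim follows from $\widehat r\ge-\Lambda$. Suppose that $tI>1$.

Maximizing over the length of $\varphi$ gives $2\varphi^\top\mathbf Z/\sqrt t-\|\varphi\|^2\le(\mathbf Z^\top\mathbf u)_+^2/t$. Hence
$$\mathrm E\{\mathbf Z^\top\mathbf u(\boldsymbol\mu+\sqrt t\,\mathbf Z)\}_+^2\ge tI .$$
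Define
$$E=\big\{\mathbf x:\ \mathbf x^\top\mathbf u(\boldsymbol\mu+\mathbf x)\ge\sqrt{t(tI-1)}\big\}.$$
Since $\mathrm E\|\mathbf Z\|^4\le3n^2$, the Cauchy–Schwarz inequality gives $tI\le tI-1+\{3n^2\Pr(\sqrt t\,\mathbf Z\in E)\}^{1/2}$. So $\Pr(\sqrt t\,\mathbf Z\in E)\ge1/(3n^2)$.

Choose $a$ in the grid with $t\le t'=v+a^2\le t+1/n$. The density of $\mathcal N(0,t'\mathbf I)$ is at least $(t/t')^{n/2}\ge1/2$ times that of $\mathcal N(0,t\mathbf I)$. Therefore $\Pr(\mathbf e+a\mathbf Z\in E)\ge1/(6n^2)$.

Let $H(\mathbf x)=\Phi^{-1}\{\Pr(\mathbf x+a\mathbf Z\in E)\}$ and $q=-\Phi^{-1}\{1/(12n^2)\}\le2\sqrt\ell$. We have shown that $\mathrm E\,\Phi\{H(\mathbf e)\}\ge2\Phi(-q)$, so $\Pr\{H(\mathbf e)\ge-q\}\ge\Phi(-q)$. By (G2) and (G1), with probability at least $1-e^{-\ell}$,
$$H(\mathbf e)\ge-q-\frac{\sqrt v}{a}\big(q+\sqrt{2\ell}\big)\ge-6\sqrt{T\ell/\delta_0}.$$
Given such an $\mathbf e$, each draw at scale $a$ satisfies $\mathbf e+a\mathbf Z\in E$ with probability at least $\exp(-36T\ell/\delta_0)$. So some draw does, except with probability at most $e^{-\ell}$.

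For that draw, use the identity $\mathbf e+a\mathbf Z=v\mathbf w+t'\mathbf Z/a$ together with (8):
$$\mathbf Z^\top\mathbf u/a\ge(t/t')\sqrt{I-1/t}-\Lambda\ge\sqrt I-2-\Lambda .$$
Thus $\widehat r\ge\sqrt I-2-2\Lambda$ with probability at least $1-3e^{-\ell}$. $\square$

**Proof of Lemma 3.** If $k_0<k\le s$, then $k>\eta/c^2\ge\eta s/P_0$. By Conditions B and C, uniformly in such $k$,
$$\ln(ep/k)=\{1+o(1)\}L,\qquad s\ln B+\ell_1=o(kL).\tag{9}$$

*Step 1: the grid.* Round each nonzero $\beta_j$ at random, independently and without bias, to one of its two neighboring grid values. The result has support $\mathcal A$, and it lies in $\mathcal G$ because $\|\boldsymbol\beta\|_1\le\sqrt{sB}$. The entries of $\widetilde{\mathbf X}$ have variance at most one. So the variance of an entry of $\widetilde{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta^\circ)$, averaged over the rounding, is at most $s(\eta/\sqrt s)^2=\eta^2$. Fix a rounding $\boldsymbol\beta^\circ$ that meets this bound.

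Now fix the set of nonzero positions outside $\mathcal A$. Counting subsets of $\mathcal A$, signs and integers $i_j$, the number of grid vectors with this set is at most
$$\{4e(2+\sqrt B/\eta)\}^s\le\exp(C_1s\ln B),\tag{10}$$
where $C_1$ depends only on $\eta$.

*Step 2: vectors with many inactive variables are discarded.* Let $K=\operatorname{supp}(\boldsymbol\beta')\setminus\mathcal A$ have size $k>k_0$. The vector $\mathbf Y-\widetilde{\mathbf X}\boldsymbol\beta'+\mathbf W_Q$ does not involve $\mathbf G_K$, so it is independent of the path $\mathbf W$. The input that produces $\widehat{\mathbf u}_i$ is this vector minus $\mathbf W_Q-\mathbf W_{i\Delta}$.

Consequently $\mathbf W_{i\Delta}-\mathbf W_{(i-1)\Delta}$ is independent of $(\widehat{\mathbf u}_i,T_{i+1},\dots,T_m)$. So $T_m,\dots,T_1$ are independent standard normal variables, and $\chi(\boldsymbol\beta',K)$ has exactly the $\chi^2_m$ distribution.

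As $m$ is constant, $\boldsymbol\beta'$ is retained with probability $O(e^{-(1+\delta/4)kL})$. By (9) and (10), for large $n$ the probability of retaining any such vector is at most
$$\sum_{k_0<k\le s}\Big(\frac{ep}k\Big)^ke^{C_1s\ln B}\,O\big(e^{-(1+\delta/4)kL}\big)\le\sum_{k>\eta s/P_0}e^{-\delta kL/8}=o(1/s).$$

*Step 3: $\boldsymbol\beta^\circ$ is retained.* Let $K\subseteq\mathcal A$ be a tested set of size $k>k_0$. The $i$th input is $\boldsymbol\alpha+\mathbf e_i$, where
$$\mathbf e_i=\mathbf e+\widetilde{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta^\circ)+\mathbf W_{i\Delta}.$$
All these vectors are jointly Gaussian with independent and identically distributed rows. The vector $\mathbf e$ is independent of the other two terms, and its entries have variance in $[1,1+\delta_0]$.

Let $\omega$ be the covariance between corresponding entries of $\widetilde{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta^\circ)$ and $\mathbf W_Q/\sqrt Q$. Then $|\omega|\le\eta$, and the corresponding covariance with $\mathbf W_u$ is $\omega u/\sqrt Q$. Since $i\Delta\le\min(Q,P_0)$, the variance $v_i$ of the entries of $\mathbf e_i$ satisfies
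$$1\le v_i\le1+\delta_0+\eta^2+i\Delta+2\eta\sqrt{P_0}\le t_i-\delta_0$$
by (4). So both parts of Lemma 2 apply.

Regressing the Brownian increment on $\mathbf e_i$ gives
$$T_i=\sqrt\Delta\,(1+\omega/\sqrt Q)\,\mathbf e_i^\top\widehat{\mathbf u}_i/v_i+\xi_i,$$
where $\xi_i$ is centered normal with variance at most one. Also $|\omega|/\sqrt Q\le\sqrt\eta$, because $Q\ge kc^2>\eta$. Write $I_i=I(\varphi_i,t_i,\boldsymbol\alpha)$. With probability at least $1-5me^{-\ell_1}$, for all $i$ and a constant $C$,
$$T_i\ge(1-\sqrt\eta)\{\Delta(I_i)_+\}^{1/2}-C\sqrt{\ell_1}.\tag{11}$$

For every $\nu$, the monotonicity of $J_\nu$ and the concavity of $h_\nu$ give
$$\Delta\sum_iJ_\nu(t_i)\ge2\{h_\nu(1+\delta+kc^2)-h_\nu(1+\delta)\}\ge\frac{2k}s\,\mathcal C(1+\delta,sc^2)\ge2(1+\delta)kL .$$
Combining this with (6), (11) and the triangle inequality in $\mathbb R^m$, we obtain
$$\chi(\boldsymbol\beta^\circ,K)^{1/2}\ge(1-\sqrt\eta)\{2(1+\delta)kL-1\}^{1/2}-C\sqrt{m\ell_1}.$$
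By (4) and (9), the right side exceeds $\{(2+\delta)kL\}^{1/2}$ for large $n$. There are at most $2^s$ sets $K$, and $5m2^se^{-\ell_1}=o(1/s)$. $\square$

**Proof of Theorem 4.** If $k_0=0$, Lemma 3 shows that with probability tending to one every retained support lies in $\mathcal A$ and one equals $\mathcal A$. So assume $k_0\ge1$, that is, $c^2\le\eta$.

The vector $\widehat{\mathbf u}_{j\kappa}$ depends only on $(\mathbf Y,\widetilde{\mathbf X},\mathbf G_{-j})$ and on independent random numbers. Conditionally on these, (5) gives
$$\mathbf G_{j\kappa}^\top\widehat{\mathbf u}_{j\kappa}\sim\mathcal N\big(\theta\,\mathbf e^\top\widehat{\mathbf u}_{j\kappa}/v,\ 1/v\big),\qquad v=1+\theta^2.\tag{12}$$

*Inactive variables.* For $j\notin\mathcal A$ we have $\theta=0$, so the statistic is standard normal. There are $O(\ln p)$ values of $\kappa$. The probability of selecting any inactive variable is therefore $O(p^{1-(1+\delta/6)^2}\ln p)=o(1)$.

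*Active variables.* For $j\in\mathcal A$, take the largest $\kappa$ with $\theta^2\le\delta_0$. It exists because $\lambda\beta_j^2\le B$. Either $\kappa=1$, or $\theta^2>\delta_0/2\ge\eta$. In both cases $|\theta|\ge c$.

Let $\mathcal G_0$ be the nonrandom set of grid vectors with at most $k_0$ nonzero entries outside $\mathcal A$. By (10) and Condition C, for large $n$,
$$\ln|\mathcal G_0|\le k_0\ln(p+1)+C_1s\ln B\le\ell_2/2,\qquad\ell_2\ge\ln(4n).$$
Moreover $\ell_2\ge4\eta s(\ln p)/P_0$, so $e^{-\ell_2/2}=o(1/s)$.

We may regard DIR as having been run for every grid vector. Each of the following events has probability $1-o(1/s)$.

(a) The retained set contains $\boldsymbol\beta^\circ$ and lies in $\mathcal G_0$. This is Lemma 3.

(b) For every $\boldsymbol\beta'\in\mathcal G_0$, the output satisfies $\mathbf e^\top\widehat{\mathbf u}/v\ge\widehat r$. This follows from a union bound and Lemma 2(i), applied conditionally on $\widetilde{\mathbf X}$ with $\boldsymbol\mu=\boldsymbol\alpha+\widetilde{\mathbf X}(\boldsymbol\beta-\boldsymbol\beta')$.

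(c) The score for $\boldsymbol\beta^\circ$ is at least $J(1+\delta)^{1/2}-1-C_0\sqrt{\ell_2}$. This follows from Lemma 2(ii), applied unconditionally with $\boldsymbol\mu=\boldsymbol\alpha$. The noise variance is then at most $1+\delta_0+\eta^2\le1+\delta-\delta_0$.

On these three events, $\mathbf e^\top\widehat{\mathbf u}_{j\kappa}/v$ is at least the bound in (c). By the hypothesis on $\Gamma$ and by (4), the mean in (12) then has absolute value at least
$$\sqrt{1+\delta}\,(z_p+z_s)-c-C_0\sqrt{2\eta}\,z_p\ge(1+\delta/3)(z_p+z_s)$$
for large $n$. The probability of missing some active variable is thus at most
$$s\,\Phi(-z_s-\delta z_p/6)+o(1)\le p^{-\delta^2/36}+o(1)\to0.\qquad\square$$

**Proof of Theorem 5.** Represent the $j$th column of $\mathbf X$ as $\sqrt\rho\,\mathbf G_0+\sqrt\lambda\,\mathbf G_j$, with independent standard normal vectors $\mathbf G_0,\dots,\mathbf G_p$, and reveal these vectors to the statistician. Draw $\mathcal A$ uniformly among the sets of size $s$, put $\beta_j=b$ on $\mathcal A$, and draw $\boldsymbol\alpha\sim\nu$. Subtracting the known vector $sb\sqrt\rho\,\mathbf G_0$ from $\mathbf Y$ leaves
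$$\mathbf Y'=\mathbf N+c\sum_{j\in\mathcal A}\mathbf G_j,\qquad\mathbf N=\boldsymbol\alpha+\boldsymbol\epsilon,\qquad c=\sqrt\lambda\,b.$$
It suffices to bound the Bayes error for a suitable $\nu$. By passing to subsequences, we may assume that one of the following two cases holds for all $n$.

*Case 1: $\mathcal C(1-\delta,sc^2)\le(1-\delta/2)sL$.* The mutual information between $\mathcal A$ and the data is at most $h_\nu(1+sc^2)-h_\nu(1)$. By concavity, this is at most $(1-\delta/2)sL+1$ for a suitable $\nu$. Since $\ln\binom ps\ge sL\to\infty$, Fano's inequality [7] bounds the error below by $\delta/2-o(1)$.

*Case 2: $\mathcal C(1-\delta,sc^2)>(1-\delta/2)sL$.* Put $z=z_p+z_s\le2z_p$. The hypothesis now forces $c^2J(1-\delta)\le(1-\delta)z^2$. If $s$ were bounded along a subsequence, (2) would give $\mathcal C(1-\delta,sc^2)\le\{1-\delta+o(1)\}sL$, contrary to this case. So $s\to\infty$, and $c^2\le P_0/s\to0$.

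*Step 1: choice of prior and noise level.* Choose $\nu$ with $c^2J_\nu(1-\delta)\le(1-\delta/2)z^2$. The interval $[1-\delta,1]$ contains $\lfloor\delta/c^2\rfloor\to\infty$ consecutive intervals of length $c^2$. For one of them, say $[t,t+c^2]$,
$$d_n:=c^2\{J_\nu(t)-J_\nu(t+c^2)\}=o(z_p^2).$$
Lowering the error variance to $t$ can only decrease the Bayes error, so we do this. Let $\pi$ be the density of $\mathbf N$, and put $\boldsymbol\mu(\mathbf N)=c\,\mathrm E(\boldsymbol\epsilon/t\mid\mathbf N)$. Then $\mathrm E\|\boldsymbol\mu\|^2=c^2J_\nu(t)$. With $\zeta=\delta/24$, Markov's inequality gives
$$\Pr\{\|\boldsymbol\mu\|\le(1-3\zeta)z\}\ge\delta/4.\tag{13}$$

*Step 2: a single column.* Let $\mathbf g$ be an independent standard normal vector and put $\mathbf S=\mathbf N+c\mathbf g$. Let $P_{\mathbf S}$ be the conditional law of $\mathbf g$ given $\mathbf S$, with mean $\mathbf m$. Conditioning first on $(\boldsymbol\alpha,\mathbf S)$ shows that
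$$\mathbf m=c\,\mathrm E\{(\mathbf S-\boldsymbol\alpha)/(t+c^2)\mid\mathbf S\}=c\,\mathrm E(\boldsymbol\epsilon/t\mid\mathbf S)=\mathrm E(\boldsymbol\mu\mid\mathbf S).$$
Hence $\mathrm E\|\mathbf m\|^2=c^2J_\nu(t+c^2)$ and $\mathrm E\|\boldsymbol\mu-\mathbf m\|^2=d_n$.

Let $D=\mathrm{KL}\{P_{\mathbf S}\,\|\,\mathcal N(\mathbf m,\mathbf I)\}$. The mean of $\mathrm{KL}\{P_{\mathbf S}\,\|\,\mathcal N(0,\mathbf I)\}=D+\|\mathbf m\|^2/2$ is the mutual information between $\mathbf g$ and $\mathbf S$. Therefore
$$\mathrm E D=h_\nu(t+c^2)-h_\nu(t)-\mathrm E\|\mathbf m\|^2/2\le d_n/2 .$$

Define
$$E=\{\mathbf x:\pi(\mathbf S-c\mathbf x)\ge\pi(\mathbf N)\},\qquad H_{\mathbf y}(\mathbf x)=\Phi^{-1}\big[\Pr\{\pi(\mathbf y+c\mathbf x-c\mathbf Z)\ge\pi(\mathbf y)\}\big].$$
Given $\mathbf S$, the number $r=P_{\mathbf S}(E)$ is the upper-tail $p$-value of the statistic $\pi(\mathbf S-c\mathbf g)$. So $\Pr(r\le x)\le x$ for all $x>0$, and $1/r=O_P(1)$.

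The $\mathcal N(\mathbf m,\mathbf I)$ measure of $E$ equals $\Phi\{H_{\mathbf N}(\mathbf g-\mathbf m)\}$. The data-processing inequality, which holds for every set once $\mathbf S$ is fixed, gives
$$-\ln\Phi\{H_{\mathbf N}(\mathbf g-\mathbf m)\}\le(D+\ln2)/r=o_P(z_p^2).$$
By (G1) and $\|\boldsymbol\mu-\mathbf m\|=o_P(z_p)$, it follows that
$$\Pr\{H_{\mathbf N}(\mathbf g-\boldsymbol\mu)\ge-\zeta z_p\}\to1.\tag{14}$$

*Step 3: exchanging two columns.* By (13) and (14), with probability at least $\delta/4-o(1)$ the value $\mathbf y$ of $\mathbf N$ satisfies both
$$\|\boldsymbol\mu(\mathbf y)\|\le(1-3\zeta)z\quad\text{and}\quad\Pr\{H_{\mathbf y}(\mathbf g-\boldsymbol\mu(\mathbf y))\ge-\zeta z_p\}\ge1/2 .$$
Fix such a $\mathbf y$. By (G1), the set $\{H_{\mathbf y}\ge-\zeta z_p\}$ has standard Gaussian measure at least $\Phi(-\|\boldsymbol\mu(\mathbf y)\|)$. Enlarge this set by the distance $(1-2\zeta)z_p$. Since $H_{\mathbf y}$ is 1-Lipschitz, (G2) gives
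$$\Pr\{H_{\mathbf y}(\mathbf g)\ge-(1-\zeta)z_p\}\ge\Phi(\zeta z_p-z_s)\ge\Phi\{-(1-\zeta)z_s\}.$$

Given $\mathbf N=\mathbf y$ and $\mathcal A$, the columns $\mathbf G_j$ are independent and standard normal. Because $s\,\Phi\{-(1-\zeta)z_s\}\to\infty$, with probability tending to one some $j\in\mathcal A$ has $H_{\mathbf y}(\mathbf G_j)\ge-(1-\zeta)z_p$. Fix the first such $j$. Because $(p-s)\Phi\{-(1-\zeta)z_p\}\to\infty$, with probability tending to one some $k\notin\mathcal A$ then satisfies
$$\pi(\mathbf y+c\mathbf G_j-c\mathbf G_k)\ge\pi(\mathbf y).$$
This says that the model obtained by replacing $j$ with $k$ is at least as likely as $\mathcal A$.

Let $\Pi$ denote the posterior on models. We have shown that $\Pi(\mathcal A)\le1/2$ with probability at least $\delta/4-o(1)$. For every selector,
$$\Pr(\widehat{\mathcal M}=\mathcal A)^2\le\Big\{\mathrm E\max_{\mathcal M}\Pi(\mathcal M)\Big\}^2\le\mathrm E\sum_{\mathcal M}\Pi(\mathcal M)^2=\mathrm E\,\Pi(\mathcal A)\le1-\delta/8+o(1).$$
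So the error probability is at least $\delta/16-o(1)$. $\square$

**Proof of Corollary 6.** The second claim follows by applying Theorem 5 to the posterior mode.

The first claim uses the standard least favorable prior argument. Consider reporting a probability vector $w$ on models, with loss $\sum_{\mathcal M}\{w_{\mathcal M}-1(\mathcal M=\mathcal A)\}^2$. The Bayes rule is the posterior. The parameter set is compact, $\mathcal A$ is locally constant on it, and the data law is continuous in total variation. So every risk function is continuous. The Bayes risk $\mathcal R(\Pi)$ is therefore weakly upper semicontinuous in the prior $\Pi$, and has a maximizer $\Pi_*$. By Theorem 4, $\mathcal R(\Pi_*)\to0$.

Fix a parameter value $\vartheta$. Let $\Pi_x$ be the mixture of $\Pi_*$ and the point mass at $\vartheta$, with weights $1-x$ and $x$, and let $w_x$ be its posterior. Then
$$\mathcal R(\Pi_*)\ge\mathcal R(\Pi_x)\ge(1-x)\mathcal R(\Pi_*)+x\operatorname{Risk}(\vartheta,w_x).$$
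So $\operatorname{Risk}(\vartheta,w_x)\le\mathcal R(\Pi_*)$. The likelihoods are positive, so $w_x\to w_0$ pointwise as $x\downarrow0$. By dominated convergence,
$$\mathrm E_\vartheta\{1-\Pi_*(\mathcal A\mid\mathbf X,\mathbf Y)\}^2\le\mathcal R(\Pi_*)\quad\text{for every }\vartheta.\qquad\square$$

**Proof of Corollary 7.** The risk $R$ is nondecreasing, so $J(t)=\{1+o(1)\}n/t$ uniformly on compact subsets of $(0,\infty)$. By (2), $\Gamma(t)$ is asymptotically equivalent to its value for the star-shaped class $\{0\}$. At $t=1$ that value is $n/n^*$. Apply Theorems 4 and 5 and Remark 1. $\square$

**Proof of Corollary 8.** Let $\mathcal F_1$ be the set of vectors with at most $k$ nonzero entries. It is a cone, so $R_1(t)=tR_1(1)$. It is known that $R_1(1)/\{2k\ln(n/k)\}\to1$ whenever $k\to\infty$ and $k/n\to0$; see [8] and [15, Chapter 8]. We may therefore fix a small $a_0>0$ such that $k=\lfloor a_0n\rfloor$ gives $R_1(1)\ge2k$ for large $n$.

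Let $\mathcal F_2$ be a subspace of dimension $d=\lceil R_1(1)\rceil$. Then $R_2(t)=td$, and the two risks agree as claimed.

Define the constant $P$ by $\ln(1+P)=5\ln(e/a_0)$. The difference $h_\nu(1+P)-h_\nu(1)$ is the mutual information between $\mathbf Z$ and $\boldsymbol\alpha+\boldsymbol\epsilon+\sqrt P\,\mathbf Z$. For $\nu$ on $\mathcal F_1$, revealing a $k$-set that contains the support of $\boldsymbol\alpha$ increases it by at most $\ln\binom nk$. Using (7) and $d\ge2k$, for large $n$,
$$\mathcal C_1(1,P)\ge\frac{n-k}2\ln(1+P)-k\ln\frac{en}k\ge\mathcal C_2(1,P)+\frac k4\ln(1+P).$$

Take $s=\lfloor\sqrt n\rfloor$, $b^2=P/s$ and $B=P$. Choose $p$ so that
$$sL=\{1+o(1)\}\big\{\mathcal C_2(1,P)+(k/8)\ln(1+P)\big\}\asymp n .$$
Conditions A–C hold, and $(z_p+z_s)^2=\{2+o(1)\}L$. By (2), for either class the first term in (3) at $t=1$ is at least $1+o(1)$ times the second. Hence $\liminf\Gamma(1)>1$ for $\mathcal F_1$, and $\limsup\Gamma(1)<1$ for $\mathcal F_2$. Both classes are star-shaped, so Theorems 4 and 5 apply by Remark 1. $\square$

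## 5. Discussion

Under Conditions A–C and compound symmetry, two functionals decide whether variables can be selected consistently, whatever the class of trends. The least Fisher information decides whether one active variable can be told apart from the inactive ones. The capacity decides whether the data carry enough information to locate the support at all. The first makes precise the concern of [24] about the error in estimating $f$. The second shows that this error does not determine the answer once $s\ln p$ is comparable to $n$.

The results have several limitations.

- They require Gaussian covariates independent of $U$, with $\boldsymbol\Sigma$ and $\sigma$ known. The method of [24] needs neither Gaussian covariates nor this knowledge.
- The selector uses $\mathcal F$, $s$, $b$ and $B$, and takes exponential time. The prior in Corollary 6 is not explicit.
- The lower bound is proved for compound symmetry, including independence. This is the worst case for a given $\lambda$, and other covariance matrices may allow weaker signals.
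- Below the threshold we show that the error probability stays away from zero, not that it tends to one.
- We do not treat an unbounded minimal signal-to-noise ratio $\lambda sb^2/\sigma^2$.
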